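# WHICH ACTIVATIONS PRESERVE CONCENTRATION? A SOBOLEV CRITERION FOR RANDOM NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random matrix analysis of neural networks rests on the concentration of the rows of $\sigma(WX)$, which is usually secured by taking $\sigma$ Lipschitz. This article determines which activations have this property. For Gaussian weights and non-degenerate data of bounded operator norm, Gaussian concentration holds if and only if $\sup_a\int_a^{a+1}\sigma'^2<\infty$. For rougher activations, the worst-case concentration function is given by the $L^2$ modulus of continuity of $\sigma$. For monotone activations, transport inequalities pass from one coordinate to the whole row with an optimal constant. Finally, the same Sobolev condition characterizes the Poincaré inequality over all concentrated log-concave weights, whereas without log-concavity the Lipschitz assumption is necessary.

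***Index Terms*—** Neural networks, concentration of measure, optimal transport, log-concave measures.

## 1. INTRODUCTION

The hidden layer of an extreme learning machine outputs $\Sigma=\sigma(WX)$, with $W$ random and $X$ a deterministic matrix of $T$ data vectors. The entries of a row of $\Sigma$ depend on each other non-linearly. Louart and Couillet [1] handle this dependence by noting that, for Lipschitz $\sigma$, the rows of $\Sigma$ inherit the concentration of the rows of $W$. They suggest that the Lipschitz assumption may be dispensable, even for $\sigma=\mathrm{sign}$, perhaps under further conditions on $X$. We ask here for the exact class of activations for which their concentration property holds.

To our knowledge, this question has not been studied. The extended article [2] keeps the Lipschitz assumption. For Gaussian weights, sums of functions of single coordinates are controlled without any regularity by the Brascamp–Lieb inequality [3], but general Lipschitz functions of the row are not. For those, one can split off an independent Gaussian noise, which smooths $\sigma$. Barber and Kolar [4] used this idea for the sign, and Zou and Vershynin [5] derive from it a bounded-differences inequality (see also [6]). Their constant is the condition number of $X^{\mathsf T}X$, which is infinite as soon as there are more data than input dimensions. In the language of Gaussian copulas, the Poincaré inequality of [7] for uniformly log-concave marginals again corresponds to Lipschitz activations.

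We shall show that, with no conditioning assumption, the regularity of $\sigma$ has to be measured in $L^2$ rather than in $L^\infty$ (Theorems 1 and 2). For instance, $|t|^a$ with $0<a\le1$ preserves Gaussian concentration exactly when $a>1/2$. With centered weights, the sign fails for every dataset. It nevertheless satisfies McDiarmid's inequality, with the condition number replaced by the largest eigenvalue of the correlation matrix (Theorem 3). Lastly, a dimension-free trace inequality extends the criterion, at the level of variances, to all the weight distributions given as examples in [1] (Theorem 4).

## 2. SYSTEM SETTING

Let $X=[x_1,\dots,x_T]\in\mathbb R^{p\times T}$, and let $w\in\mathbb R^p$, of law $\mu_W$, be one of the i.i.d. rows of $W$. We write

$$g=X^{\mathsf T}w,\qquad z=\sigma(g)\in\mathbb R^T,\qquad K=\|X\|^2,$$

where $\sigma$ acts entry-wise, and we call $\mu_z$ the law of $z$. Compared with [1], a factor $\sqrt p$ has been moved from $X$ to $W$, so that $K$ is of order one.

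The concentration function of a law $\mu$ is $\alpha_\mu(t)=\sup\{1-\mu(A_t):\mu(A)\ge\frac12\}$, with $A_t$ the Euclidean $t$-neighborhood of $A$. We denote by $\alpha$ that of $z/\sqrt T$. For $p$ proportional to $T$, the property in [1, Proposition 1] reads

$$\alpha(t)\le Ce^{-cTt^2}.\tag{1}$$

Until Section 3.5, the weights are as follows.

**Assumption 1** (Gaussian weights)**.** *$w\sim\mathcal N(\bar w,I_p)$ for some $\bar w\in\mathbb R^p$.*

As in [1], the weights need not be centered. The next two assumptions hold throughout.

**Assumption 2** (Non-degenerate data)**.** *For some $v\in(0,1]$ and all $i$, $\|x_i\|\le2$ and $\operatorname{Var}g_i\ge v^2$.*

**Assumption 3** (Growth of $\sigma$)**.** *The function $\sigma$ is Borel and $\int\sigma(t)^2e^{-|t|}dt<\infty$.*

The regularity of $\sigma$ is measured by

$$\|f\|_*^2=\sup_{a\in\mathbb R}\int_a^{a+1}f^2,\qquad \lambda=\|\sigma'\|_*,\qquad \omega(r)=\sup_{|h|\le r}\|\sigma(\cdot+h)-\sigma\|_*.$$

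We set $\lambda=\infty$ unless $\sigma$ agrees almost everywhere with a locally absolutely continuous function, with which it is then identified. For every unimodal probability density $q$,

$$\int f^2q\le(1+\max q)\,\|f\|_*^2.\tag{2}$$

Indeed, $\{q>y\}$ is an interval, over which $f^2$ has integral at most $(1+\text{length})\|f\|_*^2$. Integrating over $0<y<\max q$ gives (2).

## 3. MAIN RESULTS

### 3.1. Transport preliminaries

Let $H(\nu|\mu)$ be the relative entropy and $W_2$ the quadratic Wasserstein distance. A law $\mu$ satisfies Talagrand's inequality $\mathbf T_2(c)$ if $W_2^2(\nu,\mu)\le2cH(\nu|\mu)$ for all $\nu$. This property passes to products, and it makes 1-Lipschitz functions subgaussian with variance proxy $c$ [8, Chapter 6].

We shall use Marton's argument [8, Chapter 6]. If $\mu(A)\ge\frac12$ and $A'$ is the complement of $A_t$, then

$$t\le W_2(\mu(\cdot|A),\mu)+W_2(\mu(\cdot|A'),\mu).\tag{3}$$

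Both conditional laws have relative entropy at most $\log(1/\mu(A'))$. In particular, $\mathbf T_2(c)$ gives $\alpha_\mu(t)\le e^{-t^2/(8c)}$.

A law $\nu$ on $\mathbb R^T$ with $H=H(\nu|\mu_z)<\infty$ lifts to the law $\tilde\nu=\frac{d\nu}{d\mu_z}(z)\,\mu_W$ on $\mathbb R^p$, and $H(\tilde\nu|\mu_W)=H$. Any coupling $(w,w')$ of $\mu_W$ and $\tilde\nu$ gives a coupling $(z,z')$ of $\mu_z$ and $\nu$, where $g'=X^{\mathsf T}w'$ and $z'=\sigma(g')$.

Our first coupling is Föllmer's, which Lehec used to prove the Talagrand and Brascamp–Lieb inequalities. We need the following facts from [9]. If $B$ is a standard Brownian motion for a filtration $(\mathcal F_t)$ and $u$ is adapted, the law of $B_1+\int_0^1u_tdt$ has entropy at most $\frac12\mathrm E\int_0^1\|u_t\|^2dt$ relative to that of $B_1$. Moreover, every law of finite relative entropy has such a representation with equality.

Under Assumption 1 we may thus take $w=\bar w+B_1$ and $w'=w+\int_0^1u_tdt$. With $h_i(t)=\int_0^tx_i^{\mathsf T}u_sds$, this gives

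$$g_i'=g_i+h_i(1),\qquad \sum_{i=1}^T\mathrm E\int_0^1\dot h_i^2\le2KH.\tag{4}$$

### 3.2. The Sobolev criterion

Assume first that $\lambda<\infty$. The path $t\mapsto g_i+h_i(t)$ covers the segment between $g_i$ and $g_i'$, so the area formula gives

$$|z_i'-z_i|\le\int_0^1|\sigma'(g_i+h_i(t))|\,|\dot h_i(t)|\,dt.$$

The drift at time $t$ is chosen before $g_i$ is known, so it cannot aim at the places where $\sigma'$ is large. Precisely, given $\mathcal F_t$, the variable $g_i+h_i(t)$ is Gaussian with variance at least $v^2(1-t)$. By (2),

$$\mathrm E[\sigma'(g_i+h_i(t))^2\mid\mathcal F_t]\le\lambda^2\Theta(t),\qquad\Theta(t)=1+\frac1{v\sqrt{2\pi(1-t)}}.$$

This singularity is integrable, with $\int_0^1\Theta\le2/v$. Since $\dot h_i$ is adapted, the Cauchy–Schwarz inequality yields

$$\mathrm E|z_i'-z_i|^2\le\frac2v\,\mathrm E\int_0^1\frac{\sigma'(g_i+h_i(t))^2}{\Theta(t)}\,\dot h_i(t)^2dt\le\frac{2\lambda^2}v\,\mathrm E\int_0^1\dot h_i^2.$$

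Summing over $i$ with (4), we obtain

$$\mathrm E\|z'-z\|^2\le\frac{4K\lambda^2}{v}H.\tag{5}$$

For the converse, we introduce the *twin data*. Fix integers $m,k\ge1$ and a real $b$. Let $\varepsilon=m^{-1/2}$, and let $e_0,\dots,e_m$ be the canonical basis of $\mathbb R^{m+1}$. The columns of $X$ are the vectors $e_j$ and $e_j+\varepsilon e_0$, $1\le j\le m$, each repeated $k$ times. Thus $T=2mk$, $K\le3k$, and Assumption 2 holds with $v=1$. The weights are $w_0=\xi_0$ and $w_j=b+\xi_j$, with $\xi_0,\dots,\xi_m$ independent standard Gaussians.

Match each copy $i$ of $e_j$ with a copy $i'$ of its twin. The seminorm $N(z)=(\frac12\sum_{\text{pairs}}(z_i-z_{i'})^2)^{1/2}$ is 1-Lipschitz, and

$$N(z)=\sqrt{k/2}\;\Delta_m,\qquad\Delta_m^2=\sum_{j=1}^m|\sigma(b+\xi_j+\varepsilon\xi_0)-\sigma(b+\xi_j)|^2.$$

Define $d(h)=\|\sigma(b+\xi_1+h)-\sigma(b+\xi_1)\|_{L^2}$. By Assumption 3, the map $h\mapsto\sigma(b+\xi_1+h)$ is continuous in $L^2$ and grows at most exponentially. Hence

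$$\mathrm E[\varepsilon^2\Delta_m^2\mid\xi_0]=d(\varepsilon\xi_0)^2,\qquad\|d(\varepsilon\xi_0)\|_{L^2}\to0\quad(m\to\infty).\tag{6}$$

Suppose that $\operatorname{Var}\Delta_m\le s^2$ for all $m$, and let $c_\varepsilon=\varepsilon\mathrm E\Delta_m$. The triangle inequality in $L^2$, conditionally on $\xi_0$, gives

$$\|d(\varepsilon\xi_0)-c_\varepsilon\|_{L^2}\le s\varepsilon.$$

The density of $\varepsilon\xi_0/2$ is at most twice that of $\varepsilon\xi_0$. Comparing the bounds for $m$ and $4m$ therefore gives $|c_\varepsilon-c_{\varepsilon/2}|\le(\sqrt2+\frac12)s\varepsilon\le2s\varepsilon$. As $c_\varepsilon\to0$ by (6), summation over dyadic scales shows that $c_\varepsilon\le4s\varepsilon$. So $\|d(\varepsilon\xi_0)\|_{L^2}\le5s\varepsilon$.

The mollification $t\mapsto\mathrm E\sigma(t+\varepsilon\xi_0)$ has derivative $\varepsilon^{-1}\mathrm E[\xi_0(\sigma(t+\varepsilon\xi_0)-\sigma(t))]$. By Cauchy–Schwarz, this derivative has norm at most $5s$ in $L^2(\mathcal N(b,1))$. By weak compactness, $\sigma$ has a weak derivative, and

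$$\mathrm E\,\sigma'(b+\xi_1)^2\le25s^2.\tag{7}$$

The standard Gaussian density exceeds $25/72$ on $[-\frac12,\frac12]$. So if the variance bound holds for every $b$, then $\lambda^2\le72s^2$. In other words,

$$\sup_{m,b}\operatorname{Var}N(z)\ge k\lambda^2/144.\tag{8}$$

Together with Section 3.1, inequalities (5) and (8) prove our first main result.

**Theorem 1** (Sobolev criterion)**.** *The following are equivalent, where (ii)–(iv) are required for all $p,T,\bar w,X$ satisfying Assumptions 1–2, with constants depending only on $\sigma$, $v$ and an upper bound for $K$:*

*(i) $\lambda<\infty$;*

*(ii) $\mu_z$ satisfies a $\mathbf T_2$ inequality;*

*(iii) the concentration property (1) holds;*

*(iv) all 1-Lipschitz seminorms of $z$ have bounded variance.*

*In this case $\mu_z$ satisfies $\mathbf T_2(2K\lambda^2/v)$, and*

$$\alpha(t)\le\exp\Big(-\frac{vTt^2}{16K\lambda^2}\Big).$$

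*By (8), the order $K\lambda^2$ of the constant is optimal for every $\sigma$.*

Condition (iv) shows that restricting (1) to convex functions admits no further activation. With centered weights only, (7) still holds at $b=0$. The criterion is then unchanged for every $\sigma$ that is Lipschitz outside a compact set.

The obstruction can come from the correlations alone. For $X=I_T$ and $\bar w=0$, every $|t|^a$ with $0<a\le1$ satisfies (1), since $|\xi_1|^a$ has a uniformly log-concave law. General data require $a>1/2$.

The lower bound in Assumption 2 cannot be dropped. If all columns equal $T^{-1/2}e_1$ and $\mathrm Eg_i=b$, a unit linear form of $z$ equals $\sqrt T\sigma(b+\xi_1/\sqrt T)$. Bounded variance then forces $\sigma'$ to be bounded.

Since $\mathbf T_2$ passes to products, the whole matrix $\Sigma$ satisfies $\mathbf T_2(2K\lambda^2/v)$ for the Frobenius norm. All its Lipschitz functionals, such as its singular values, thus concentrate as they would for a Lipschitz activation.

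### 3.3. Rough activations

When $\lambda=\infty$, the same two constructions identify what replaces (1).

**Theorem 2** (Worst-case concentration function)**.** *Assume that $L=\sup_{|s-t|\le1}|\sigma(s)-\sigma(t)|$ is positive and finite, and let $0<r\le1$.*

*(a) Under Assumptions 1–2, $\alpha(t)\le e^{-Tr^2/K}$ for $t\ge13(\omega(r)+Lr)/v$.*

*(b) For each $k\ge1$ and $0<t<\omega(r)/4$, there is $b$ such that the twin data satisfy $\alpha(t)\ge e^{-Tr^2/K}$ for all large $m$.*

*Proof.* (a) Write $\sigma=\sigma_r+\tau$ with $\sigma_r(t)=\frac1r\int_0^r\sigma(t+h)dh$. Then

$$\|\sigma_r'\|_*\le\omega(r)/r,\qquad\|\tau\|_*\le\omega(r),\qquad|\tau|\le L.$$

Use the coupling (4), and let $H_i$ be the entropy of the law of $g_i'$ relative to that of $g_i$. The entropy bound of [9], applied to the Brownian motion $x_i^{\mathsf T}B/\|x_i\|$, gives $\sum_iH_i\le KH/v^2$. By (2), $\mathrm E\tau(g_i)^2\le2\omega(r)^2/v$. The variational formula for the entropy, with $e^y\le1+2y$ on $[0,1]$, gives

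$$\mathrm E\tau(g_i')^2\le L^2H_i+L^2\log\mathrm Ee^{\tau(g_i)^2/L^2}\le L^2H_i+4\omega(r)^2/v.$$

Applying (5) to $\sigma_r$ and adding the three contributions, we find

$$W_2(\nu,\mu_z)\le6\sqrt T\,(\omega(r)+Lr)/v\qquad\text{whenever }KH\le Tr^2.$$

The claim follows from (3).

(b) The standard Gaussian density exceeds $1/4$ on $[-\frac12,\frac12]$, so we can choose $b$ and $|h|\le r$ with $d(h)>2t$. We have $N(z)/\sqrt T=\varepsilon\Delta_m/2$, whose median tends to zero by (6).

The event $\{\varepsilon\xi_0\in[h,h+\varepsilon]\}$ has probability $\exp(-Th^2/(4k)+o(T))$. Conditionally on it, $\varepsilon\Delta_m\to d(h)$ in probability, by the continuity of translations in $L^2$ and the law of large numbers. Hence $\alpha(t)\ge\exp(-Tr^2/(4k)+o(T))$, and we conclude with $K\le3k$. ∎

Subadditivity gives $\omega(r)\ge r\omega(1)/2$. So, unless $\sigma$ is almost everywhere constant, the radii in (a) and (b) agree up to a factor independent of $r$. Examples are listed in Figure 1. For comparison, Hölder continuity alone gives the rate $t^{2/a}$ for $|t|^a$.

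| $\sigma$ | $\omega(r)$ | worst-case $-\frac1T\log\alpha(t)$ |
|---|---|---|
| ReLU, erf | $r$ | $t^2$ |
| $\lvert\cdot\rvert^a$, $\frac12<a\le1$ | $r$ | $t^2$ |
| $\lvert\cdot\rvert^{1/2}$ | $r\sqrt{\log(1/r)}$ | $t^2/\log(1/t)$ |
| $\lvert\cdot\rvert^a$, $0<a<\frac12$ | $r^{a+1/2}$ | $t^{4/(2a+1)}$ |
| sign, step | $r^{1/2}$ | $t^4$ |

**Fig. 1.** Orders of magnitude for small $r$ and $t$, as $T\to\infty$, over data with $K\le K_0$ for a fixed $K_0\ge3$.

### 3.4. Monotone activations

For monotone activations, another coupling gives exact constants. We now allow $z_i=\sigma_i(g_i)$ with a different function for each $i$. We may then take $\bar w=0$ and $\|x_i\|=1$, so that $K$ is the norm of the correlation matrix of $g$.

Write $\mathcal N_p=\mathcal N(0,I_p)$, and let $H=H(\tilde\nu|\mathcal N_p)<\infty$. By the theorems of Brenier and McCann [10, Chapters 2 and 4], there is a convex $\varphi$ such that $S=\nabla\varphi$ maps $\mathcal N_p$ to $\tilde\nu$. Its Alexandrov Hessian $D$ is almost everywhere positive definite and satisfies

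$$\log\frac{d\tilde\nu}{d\mathcal N_p}(S(w))=\tfrac12\|S(w)\|^2-\tfrac12\|w\|^2-\log\det D(w).\tag{9}$$

This change of variables underlies the transport proofs of the Brascamp–Lieb and Talagrand inequalities [11, 12]. We apply it along lines.

For a unit vector $x$ and $y\perp x$, let $S_{x,y}$ be the right derivative of $t\mapsto\varphi(y+tx)$. It is a nondecreasing map. Let $\nu_{x,y}$ be the image of $\mathcal N_1$ under $S_{x,y}$, and set

$$\mathcal E(x)=\mathrm E\,H(\nu_{x,y}|\mathcal N_1),\qquad y=w-(x^{\mathsf T}w)x.$$

For almost every $w=y+tx$, we have $S_{x,y}(t)=x^{\mathsf T}S(w)$ and $S_{x,y}'(t)=x^{\mathsf T}D(w)x>0$.

We first check integrability. Finite entropy gives $\mathrm E\|S\|^2<\infty$. Gaussian integration by parts along lines, discarding the nonnegative singular part of $dS_{x,y}$, gives $\mathrm E\,x^{\mathsf T}Dx\le\mathrm E[(x^{\mathsf T}w)(x^{\mathsf T}S)]<\infty$. So the positive part of the matrix $\log D$ is integrable. Its trace is integrable by (9), hence so is $\log D$. We can thus define

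$$M=\mathrm E\big[\tfrac12SS^{\mathsf T}-\tfrac12ww^{\mathsf T}-\log D\big],$$

and $\operatorname{tr}M=H$ by (9). Matrix refinements of the entropy along transport also appear in [13].

The one-dimensional change of variables, followed by the concavity of the logarithm, gives

$$0\le\mathcal E(x)=\mathrm E\big[\tfrac12(x^{\mathsf T}S)^2-\tfrac12(x^{\mathsf T}w)^2-\log(x^{\mathsf T}Dx)\big]\le x^{\mathsf T}Mx.$$

Therefore $M$ is positive semidefinite, and $\operatorname{tr}(MXX^{\mathsf T})\le K\operatorname{tr}M$. This proves the following.

**Proposition 1** (Entropy along lines)**.** $\sum_{i=1}^T\mathcal E(x_i)\le KH$.

For a convex cost $\ell:\mathbb R\to[0,\infty)$ and two laws on $\mathbb R$, let $\mathcal T_\ell(\mu,\eta)$ be the minimum of $\mathrm E\,\ell(Z'-Z)$ over all couplings of $Z\sim\mu$ and $Z'\sim\eta$.

**Theorem 3** (Tensorization for correlated inputs)**.** *Let the $\sigma_i$ be monotone, let $\mu_i$ be the law of $z_i$, and let $\beta$ be convex and increasing. Assume that $\beta(\mathcal T_\ell(\mu_i,\eta))\le H(\eta|\mu_i)$ for all $i$ and $\eta$. Then, for every $\nu$, there is a coupling $(z,z')$ of $\mu_z$ and $\nu$ with*

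$$\sum_{i=1}^T\beta\big(\mathrm E\,\ell(z_i'-z_i)\big)\le K\,H(\nu|\mu_z).$$

*In particular:*

*(a) if each $\mu_i$ satisfies $\mathbf T_2(c)$, then $\mu_z$ satisfies $\mathbf T_2(Kc)$;*

*(b) if $z_i=1_{\{g_i>a_i\}}$, and $f:\{0,1\}^T\to\mathbb R$ changes by at most $b_i$ when its $i$-th argument changes, then*

$$\mathrm P(f(z)-\mathrm Ef(z)\ge t)\le\exp\Big(-\frac{2t^2}{K\sum_ib_i^2}\Big).$$

*Proof.* Lift $\nu$ and take $w'=S(w)$. Fix $i$, write $w=y+g_ix_i$, and condition on $y$, which is independent of $g_i$. Then

$$(z_i,z_i')=\big(\sigma_i(g_i),\,\sigma_i(S_{x_i,y}(g_i))\big).$$

This is the monotone coupling of $\mu_i$ with the image $\eta_y$ of $\nu_{x_i,y}$ under $\sigma_i$, so it is optimal for every convex cost [10, Chapter 2]. Since taking images decreases relative entropy,

$$\beta\big(\mathrm E[\ell(z_i'-z_i)\mid y]\big)\le H(\eta_y|\mu_i)\le H(\nu_{x_i,y}|\mathcal N_1).$$

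Jensen's inequality and Proposition 1 prove the main claim. Item (a) is the case $\ell(t)=t^2$, $\beta(s)=s/(2c)$.

For (b), Pinsker's inequality allows $\ell(t)=|t|$ and $\beta(s)=2s^2$. Let $\nu$ be $\mu_z$ conditioned on the event in question, whose probability is then $e^{-H}$. We get $t\le\sum_ib_i\mathrm P(z_i\ne z_i')\le(\frac12KH\sum_ib_i^2)^{1/2}$. ∎

The factor $K$ is optimal, as is seen by repeating each column of an identity matrix $K$ times. For $K=1$, item (b) is McDiarmid's inequality with its exact constant.

Gozlan [14] proved that dimension-free Gaussian concentration of the powers of a law implies $\mathbf T_2$. Item (a) therefore settles the case of monotone $\sigma$ and centered weights: (1) holds for all unit-norm data with bounded $K$ as soon as it holds for $X=I_T$.

We can now answer the suggestion of [1] on the sign, and equivalently on the step function.

**Corollary 1** (Sign activation)**.** *Let $\sigma=\mathrm{sign}$ and $\bar w=0$, and let $X$ be any matrix with nonzero columns, normalized without loss of generality to unit length. With $\epsilon_1,\dots,\epsilon_T$ independent uniform signs,*

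$$\mathrm P\Big(\sum_{i=1}^T\epsilon_i>\frac{Tt^2}2\Big)\le\alpha(t)\le\exp\bigg(-\Big(t^2\sqrt{\frac T{8K}}-\sqrt{\log2}\Big)_+^2\bigg).$$

*Proof.* On $T^{-1/2}\{\pm1\}^T$, Euclidean distance $t$ corresponds to Hamming distance $Tt^2/4$. Let $f$ be the Hamming distance to a set of probability at least $\frac12$. Theorem 3(b) for $-f$ gives $\mathrm Ef\le\sqrt{KT\log2/2}$. The same result for $f$ then gives the upper bound.

For each fixed $z$, the variable $\epsilon^{\mathsf T}z$ has the law of $\sum_i\epsilon_i$. By averaging, some $a\in\{\pm1\}^T$ satisfies $\mathrm P(a^{\mathsf T}z>Tt^2/2)\ge\mathrm P(\sum_i\epsilon_i>Tt^2/2)$. The set $\{a^{\mathsf T}z\le0\}$ has probability at least $\frac12$ by symmetry. It lies at Hamming distance more than $Tt^2/4$ from $\{a^{\mathsf T}z>Tt^2/2\}$. ∎

For fixed small $t$ and $T\to\infty$, the two bounds have exponential rates $t^4/8+O(t^8)$ and $t^4/(8K)$. Hence no assumption on $X$ gives (1), and a bounded $K$ already gives the best possible power of $t$.

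### 3.5. Non-Gaussian weights

We now replace Assumption 1 by the following, which covers the Gaussian, uniform and uniformly log-concave examples of [1].

**Assumption 4** (Log-concave weights)**.** *The law $\mu_W$ has a log-concave density, and $\alpha_{\mu_W}(t)\le e^{-t^2/\kappa^2}$ for some $\kappa>0$.*

In this subsection, $C$ denotes constants depending only on $\kappa$ and $v$. We suppose for now that $p\ge2$ and that the density is $e^{-U}$ with $U$ smooth on $\mathbb R^p$. Two published results are needed.

First, by E. Milman's theorem [15], Assumption 4 implies a Gaussian isoperimetric inequality. It therefore implies the logarithmic Sobolev inequality $\operatorname{Ent}(h^2)\le C\,\mathrm E\|\nabla h\|^2$ and the Poincaré inequality for $\mu_W$.

Second, let $F$ be a bounded function with $\mathrm EF(w)=0$. Klartag's needle decomposition [16, Theorems 1.2 and 1.5] provides a 1-Lipschitz function $\zeta$ and a disintegration $\mu_W=\int\mu_I\,d\pi(I)$ such that $\int F\,d\mu_I=0$ for almost every $I$. Almost every $\mu_I$ is either a point mass or has a log-concave density on an interval $I$ of a line, along which $\zeta$ is affine with unit slope.

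**Proposition 2** (Trace inequality)**.** *Under Assumptions 2 and 4, let $\rho$ be the density of $g_i$. For all $a\in\mathbb R$ and $h\in C_c^\infty(\mathbb R^p)$,*

$$\rho(a)\,\mathrm E[h(w)^2\mid g_i=a]\le C\,\mathrm E\big[h(w)^2+\|\nabla h(w)\|^2\big].$$

*Proof.* We choose needles that cross the hyperplane $\{g_i=a\}$, and show that those crossing it at a small angle carry little mass.

*Step 1: choice of the needles.* The density $\rho$ is log-concave, so $\max\rho\le1/v$ [17, Lemma 5.5]. Let $l(y)$ be the length of $\{\rho\ge e^{-y}\max\rho\}$. Log-concavity gives $l(y)\le\max(1,y)\,l(1)$, so

$$1=\max\rho\int_0^\infty l(y)e^{-y}dy\le2l(1)/v.$$

Thus the interval $\{\rho\ge\rho(a)/e\}$, which contains $a$, has length at least $v/2$. Up to a reflection, it contains $[a,a+5r]$ with $r=v/20$.

Let $J=[a,a+s]$ and $J'=[a+4r,a+5r]$. For all small $s\le r$, the continuity of $\rho$ gives

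$$\mathrm P(g_i\in J)/s\le2\rho(a)\le6\,\mathrm P(g_i\in J')/r.$$

Apply the needle decomposition to $F=1_J(g_i)/\mathrm P(g_i\in J)-1_{J'}(g_i)/\mathrm P(g_i\in J')$, and normalize $\zeta$ to have median zero. Since $\mathrm P(|\zeta|>t)\le2e^{-t^2/\kappa^2}$, we have $\mathrm Ee^{\zeta^2/(2\kappa^2)}\le3$.

*Step 2: estimate on one needle.* Consider a needle with $\theta=\mu_I(g_i\in J)/s>0$. As $\int Fd\mu_I=0$, we have $\mu_I(g_i\in J')\ge\theta r/6$. So $g_i$ has a nonzero slope along $I$, of absolute value $\delta$.

Parametrize $I$ by $y=g_i$, and let $q$ be the log-concave density of $\mu_I$ in this variable. It is at least $\theta/6$ at some point of $J'$. Define

$$\Phi(y)=\frac1s\int_{J\cap[a,y]}q\ \le\ \min\Big(\theta,\ \sup_{[a,y]}q\Big).$$

By unimodality, $q\ge\Phi/6$ on $[a,a+4r]$. In particular, $q\ge\theta/6$ on $[a+r,a+4r]$.

Let $R=\Phi/(\delta q)$ on $[a,a+4r]\cap\{q>0\}$, and $R=0$ elsewhere. Then

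$$R\le6/\delta,\qquad\int R\,d\mu_I\le4r\theta/\delta.\tag{10}$$

For points $y\in J$ and $y'\in[a+3r,a+4r]$ of the needle,

$$h(y)^2\le h(y')^2+\frac2\delta\int_y^{a+4r}|h|\,\|\nabla h\|.$$

Integrate in $y$ against $q/s$ over $J$, and average in $y'$. With $2R|h|\|\nabla h\|\le\|\nabla h\|^2+R^2h^2$, this gives

$$\frac1s\int h^21_J(g_i)\,d\mu_I\le\int\Big(\frac6rh^2+\|\nabla h\|^2+R^2h^2\Big)d\mu_I.\tag{11}$$

*Step 3: control of $R$.* In the variable $y$, the function $\zeta$ has slope $\pm1/\delta$. Hence $|\zeta|\ge r/\delta$ on a subset of $[a+r,a+4r]$ of length at least $r$. Let $\eta=r^2/(72\kappa^2)$. The convexity of $R\mapsto e^{\eta R^2}-1$ and (10) give

$$\int(e^{\eta R^2}-1)\,d\mu_I\le\frac{4r\theta}6\,e^{r^2/(2\kappa^2\delta^2)}\le4\int e^{\zeta^2/(2\kappa^2)}d\mu_I.$$

Let $\Lambda=\mathrm Eh(w)^2$, which we may assume positive. Young's inequality $AB\le e^A-1+B\log(1+B)$, with $A=\eta R^2$ and $B=h^2/\Lambda$, yields

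$$\eta\int R^2h^2d\mu_I\le\int\Big(4\Lambda e^{\zeta^2/(2\kappa^2)}+h^2\log(1+h^2/\Lambda)\Big)d\mu_I.$$

Insert this in (11). The resulting inequality involves only functions defined on all of $\mathbb R^p$, and it is trivial when $\theta=0$. We may thus integrate it over $I$. Using $B\log(1+B)\le B\log B+1$, we obtain

$$\frac1s\mathrm E[h^21_J(g_i)]\le\frac6r\Lambda+\mathrm E\|\nabla h\|^2+\frac{13\Lambda+\operatorname{Ent}(h^2)}\eta.$$

It remains to apply the logarithmic Sobolev inequality and let $s\to0$. ∎

Let $\chi$ be a smooth function equal to one on $[0,1]$ and supported in $[-1,2]$. For $j\in\mathbb Z$, apply Proposition 2 to $h\chi(g_i-j)$ and integrate against $\sigma'(a)^2da$ over $[j,j+1]$. Summing over $j$ gives

$$\mathrm E[\sigma'(g_i)^2h^2]\le C\lambda^2\,\mathrm E[h^2+\|\nabla h\|^2].\tag{12}$$

We combine (12) with the classical Bochner duality, as used in [18, 19]. Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. The functions $\mathcal L\psi$, $\psi\in C_c^\infty$, are dense among the centered functions of $L^2(\mu_W)$ [18]. Bochner's formula and the convexity of $U$ give $\mathrm E\|\nabla^2\psi\|_F^2\le\mathrm E(\mathcal L\psi)^2$. The Poincaré inequality for $\mu_W$ gives $\mathrm E\|\nabla\psi\|^2\le C\,\mathrm E(\mathcal L\psi)^2$. Taking $h=x_i^{\mathsf T}\nabla\psi$ in (12) and summing,

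$$\sum_i\mathrm E[\sigma'(g_i)^2(x_i^{\mathsf T}\nabla\psi)^2]\le CK\lambda^2\,\mathrm E\big[\|\nabla\psi\|^2+\|\nabla^2\psi\|_F^2\big]\le CK\lambda^2\,\mathrm E(\mathcal L\psi)^2.$$

For $f\in C^1(\mathbb R^T)$ bounded with bounded gradient, integration by parts now gives

$$|\mathrm E[f(z)\mathcal L\psi]|^2=\Big|\sum_i\mathrm E[\partial_if(z)\,\sigma'(g_i)\,x_i^{\mathsf T}\nabla\psi]\Big|^2\le CK\lambda^2\,\mathrm E\|\nabla f(z)\|^2\;\mathrm E(\mathcal L\psi)^2.$$

By density, this bounds $\operatorname{Var}f(z)$.

To remove the smoothness assumption, add to $w$ an independent $\mathcal N(0,\varepsilon^2I_p)$ vector, $\varepsilon\le1$. Assumptions 2 and 4 persist, with a new $\kappa$ depending only on the old one. Since $\sigma$ is continuous, we may let $\varepsilon\to0$ by dominated convergence. If $p=1$, append an independent Gaussian coordinate. We have proved the following, the converse being given by (8).

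**Theorem 4** (Log-concave weights)**.** *Let Assumptions 2 and 4 hold and $\lambda<\infty$. For every bounded $f\in C^1(\mathbb R^T)$ with bounded gradient,*

$$\operatorname{Var}f(z)\le C(\kappa,v)\,K\lambda^2\,\mathrm E\|\nabla f(z)\|^2.$$

*If $\lambda=\infty$, no such dimension-free inequality holds, even for Gaussian weights.*

By [8, Chapter 3], this gives $\alpha(t)\le2\exp(-ct\sqrt{T/K}/\lambda)$ with $c=c(\kappa,v)>0$.

Our last result shows that log-concavity cannot be dropped. If the weights are only assumed to be concentrated, as in [1], the Lipschitz assumption is necessary.

**Proposition 3** (General concentrated weights)**.** *Let $\lambda<\infty$ with $\sigma$ not Lipschitz, and let $V>0$. For $p=T=2m$ and $X=I_T$, there are weights with the following properties as $m\to\infty$: they are 2-Lipschitz images of standard Gaussian vectors, each coordinate converges to $\mathcal N(0,1)$ in total variation, and $\liminf\operatorname{Var}N(z)\ge V$ for a 1-Lipschitz seminorm $N$.*

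*Proof.* Since $\sigma'$ is not essentially bounded, we can choose $\psi\in C_c^\infty(\mathbb R)$ with $\mathrm E\psi(\xi_1)^2=\frac14$ and $A^2=\mathrm E(\sigma'\psi)(\xi_1)^2$ arbitrarily large. Let $\xi=(\xi_1,\dots,\xi_m)$ and $G=\min(|\xi_0|,1)$, and let $\Pi$ be the projection onto the unit ball of $\mathbb R^m$. Set

$$w=\big(\xi,\ \xi+G\,\Pi(\psi(\xi)/\sqrt m)\big).$$

As a function of $(\xi_0,\xi)$, this has Lipschitz constant at most $\sqrt3+o(1)$. With probability tending to one, $\Pi$ acts as the identity, so that $w_{m+j}=\xi_j+G\psi(\xi_j)/\sqrt m$ for all $j$. This gives the claim on the coordinates.

As $s\to0$, $\sigma'\circ(\mathrm{id}+s\psi)\to\sigma'$ in $L^2_{\rm loc}$. Hence

$$\sqrt m\,\big(\sigma(\xi_j+G\psi(\xi_j)/\sqrt m)-\sigma(\xi_j)\big)-G\,(\sigma'\psi)(\xi_j)\to0\quad\text{in }L^2.$$

Let $N$ be the seminorm of Section 3.2 for the pairs $(j,m+j)$. By the law of large numbers, $N(z)\to AG/\sqrt2$ in probability. Therefore $\liminf\operatorname{Var}N(z)\ge\frac12A^2\operatorname{Var}G$. ∎

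## 4. CONCLUDING REMARKS

The regularity that concentration demands of an activation depends on what is known about the weights. If they are merely concentrated, $\sigma'$ must be bounded. If they are Gaussian, it need only be uniformly locally square integrable, and below this threshold the $L^2$ modulus of continuity measures the loss. The worst data are simple: pairs of nearly identical inputs that all differ in the same direction.

Two points remain open. For log-concave weights we obtained the optimal order of fluctuations and exponential tails, but we have not proved the Gaussian tails (1). For centered Gaussian weights, the criterion is exact when $\sigma$ is Lipschitz outside a compact set, and Theorem 3 settles monotone $\sigma$ on unit-norm data. The precise condition at infinity for the remaining activations is not determined here.

## 5. REFERENCES

[1] C. Louart and R. Couillet, "Harnessing neural networks: a random matrix approach," in *Proc. IEEE ICASSP*, 2017.

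[2] C. Louart, Z. Liao, and R. Couillet, "A random matrix approach to neural networks," *Ann. Appl. Probab.*, vol. 28, 2018.

[3] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.

[4] R. F. Barber and M. Kolar, "ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models," *Ann. Statist.*, vol. 46, 2018.

[5] G. Zou and R. Vershynin, "On the subgaussianity of quantized linear maps: an AI-assisted note," arXiv:2605.27563, 2026.

[6] V. Roth, "On McDiarmid's inequality under dependence via approximate tensorization of entropy," arXiv:2606.12720, 2026.

[7] D. Heredia, "On weighted Poincaré inequalities for multivariate Liouville distributions – application to global sensitivity analysis," arXiv:2605.30979, 2026.

[8] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

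[9] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[10] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[11] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[12] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, 2002.

[13] Y. Shenfeld, "Matrix displacement convexity along density flows," *Arch. Ration. Mech. Anal.*, vol. 248, 2024.

[14] N. Gozlan, "A characterization of dimension free concentration in terms of transportation inequalities," *Ann. Probab.*, vol. 37, 2009.

[15] E. Milman, "Isoperimetric and concentration inequalities: equivalence under curvature lower bound," *Duke Math. J.*, vol. 154, 2010.

[16] B. Klartag, "Needle decompositions in Riemannian geometry," *Mem. Amer. Math. Soc.*, vol. 249, 2017.

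[17] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[18] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[19] F. Barthe and B. Klartag, "Spectral gaps, symmetries and log-concave perturbations," arXiv:1907.01823, 2019.
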